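# Active clustering with unknown gap and unknown cluster sizes: all the attainable budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner samples $n$ arms with $d$-dimensional feedback and must recover their hidden partition into $K$ groups with probability $1-\delta$. The ACB algorithm does this when it is given the minimal gap $\Delta$ and the size $m$ of the smallest group. We remove both assumptions and determine the cost of doing so.

We first give an efficient algorithm whose budget contains two adaptation terms. One is a logarithmic factor on the search for a single small group. It does not depend on $\Delta$ and is bounded in low dimension. The other is an iterated logarithm of $1/\Delta$, paid for one pair of arms only. We then characterize, up to a numerical constant, all the functions of $(m,\Delta)$ that bound the expected budget of some $\delta$-PAC algorithm. The characterization is non-asymptotic and shows that both terms are necessary.

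**Keywords:** active clustering, stochastic bandit, pure exploration, adaptation, lower bounds, high dimension

## 1 Introduction

### 1.1 What does the learner need to know?

The ACB algorithm of [Thu] finds one representative of each group, estimates the centers, and classifies the other arms. The size $m$ tells it how many arms to inspect, and the gap $\Delta$ tells it how long to sample each of them. A learner who knows neither, and who has found only $K-1$ groups, cannot tell whether the last group is small or close to another one.

We study the price of this uncertainty and obtain three results.

1. *An algorithm that needs neither $m$ nor $\Delta$* (Theorem 3). The best previous guarantee that we know of [TCGV25] multiplies the cost of finding representatives by a factor that grows like $\log(1/\Delta)$. We remove this growth.
2. *A description of all attainable expected budgets* (Theorem 4). A budget is attainable if and only if it is at least that of an informed learner and satisfies two explicit inequalities.
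3. *The price of adaptation* (Corollary 1). Adapting to one of the two parameters costs at most an iterated logarithm. Adapting to both costs a further factor $\Gamma$, which is bounded in low dimension and can reach $\log n$ in high dimension.

### 1.2 Organization

Section 2 gives the setting and the related work. Section 3 states the earlier bounds that serve as benchmarks. The algorithm is studied in Subsection 4.1 and the attainable budgets in Subsection 4.2. The proofs of the lemmas are deferred to Subsection 4.3. The Appendix contains the concentration inequalities.

## 2 The active clustering problem

### 2.1 Setting and notation

Throughout, $n\ge 2K\ge4$, $d\ge1$ and $0<\delta<1/12$. We write $x\lesssim y$ if $x\le Cy$ for a numerical constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

**Definition 1 (Environment).** Each arm $a\in[n]$ produces independent, identically distributed samples $X\in\mathbb R^d$ with mean $\mu_a$, such that
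$$\mathbb E e^{\langle z,X-\mu_a\rangle}\le e^{\sigma^2\|z\|^2/2}\qquad\text{for all } z\in\mathbb R^d.$$
The means take exactly $K$ values, called centers, which define a partition $G^*$ of $[n]$. We denote by $m$ the size of the smallest group and by $\Delta$ the smallest distance between two centers, and we set
$$h=\sigma^2/\Delta^2 .$$
The environment is *Gaussian* if each arm $a$ has law $\mathcal N(\mu_a,\sigma^2I_d)$.

The learner knows $n,K,d,\sigma,\delta$. At time $t$ it chooses an arm $A_t$, possibly at random, and observes a sample $X_t$ of this arm. At a stopping time $T$, called the budget, it returns a partition $\hat G$. We identify partitions that differ only by their labels.

Let $\bar m=\lfloor n/K\rfloor$. For $m\in[\bar m]$ and $h>0$, the class $\mathcal E(m,h)$ contains the environments whose groups have at least $m$ arms and for which $\sigma^2/\Delta^2\le h$.

**Definition 2 ($\delta$-PAC algorithm).** An algorithm is $\delta$-PAC on a class if, on each environment of the class, $T<\infty$ almost surely and $\mathbb P(\hat G=G^*)\ge1-\delta$. When no class is named, we mean all environments. We set
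$$B_\pi(m,h)=\sup_{\nu\in\mathcal E(m,h)}\mathbb E_{\pi,\nu}[T],\qquad T^*(m,h)=\inf_{\pi\ \delta\text{-PAC on }\mathcal E(m,h)}B_\pi(m,h).$$

Thus $T^*(m,h)$ is the minimax budget of a learner who is told $m$ and $h$. The bounds involve
$$L=\log\frac n\delta,\qquad Q=nL+\sqrt{dKnL},\qquad \Lambda=\frac{n\sqrt d}{Q},\qquad \Gamma=1+\lceil\log_2(1+\Lambda)\rceil,$$
$$\psi(x)=x+\sqrt{dx},\qquad \ell(h)=\log\log(16+h\sqrt d),\qquad w(m,y)=n\min\Big\{\frac ym,\sqrt{\frac ym}\Big\},$$
$$U(m,h)=n+h\big[Q+\sqrt d\,w(m,\log(12K))\big].$$

**Remark.** We have $\Lambda\le\min\{\sqrt d/L,\sqrt{n/(KL)}\}\le2\Lambda$ and $\Gamma\le n$. We will often use
$$\psi^{-1}(ky)\ge k\psi^{-1}(y)\ \ (k\ge1),\qquad Q/K\ge Q/\sqrt{nK}\ge\psi(L).\tag{1}$$
The first inequality holds because $\psi$ is concave, increasing and vanishes at $0$.

### 2.2 Related work

**Clustering with bandit feedback.** The problem was introduced in [YZT24], which gives the optimal budget as $\delta\to0$. Non-asymptotic bounds appear in [Thu] and [TCGV25], the closest works to ours. We take from them the scheme "representatives, then classification" and the use of tests of increasing size to discard an arm early. Our distance estimator is that of [TCGV25]. Other variants of the problem are studied in [GTV25] and [TVGV26].

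**Breadth against depth.** Sharing a budget between scales at a logarithmic cost is a classical idea [LSZ93, Kir09]. It is used in [JHR16] to find a biased coin whose frequency and bias are unknown. In clustering every arm must be classified, so the effect appears only in high dimension. The lower bound then meets a specific difficulty: the arms of the hidden group share an unknown direction, and the learner may try to pool weak evidence across them. Lemma 5 handles this. Its starting point is the truncated second moment method, see [IS03].

**Iterated logarithms.** An unknown gap costs an iterated logarithm in sequential testing [Far64]. In best-arm identification, this cost is paid only for the closest pair of arms [CL15, AKL26]. Our proof of condition (A3) below follows the method of [Far64, CLQ17, AKL26], which compares all scales under one degenerate environment.

## 3 Preliminaries: known budgets

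> **Theorem 1 ([Thu, Theorem 3]).** In the Gaussian model, given $\Delta$, $\sigma$ and $m$, ACB is $\delta$-PAC with a budget of order
> $$h\Big[Q+\Big(\frac nm\log\frac K\delta\wedge n\Big)\sqrt{d\log\frac n{m\delta}}\Big].$$

The second term is improved in [TCGV25]. That paper also proves the following lower bound on a subclass of $\mathcal E(m,h)$, so the bound holds for our class too.

> **Theorem 2 ([TCGV25, Theorem 3.1 of the arXiv version]).** There is a numerical constant $c_*\in(0,1]$ such that, for $n\ge2K\ge4$, $\delta<1/12$ and all $d,m,h$,
> $$T^*(m,h)\ge c_*(n+hQ).$$

For unknown $m$ and $\Delta$, the algorithm ACB\* of [TCGV25] searches for representatives over a two-parameter grid. In its guarantee, which holds with probability $1-\delta$, the search cost $h\sqrt d\,(n/m)\log(K/\delta)$ is multiplied by a factor at least of order
$$\log\Big(2+\frac n{mK}\,(1\vee h\sqrt d)\Big).\tag{2}$$

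## 4 An adaptive algorithm and its optimality

We rescale the observations so that $\sigma=1$. We set $C_0=10^5$ and $\kappa=\sqrt d+Q/n$.

### 4.1 Multiscale ACB algorithm

#### 4.1.1 Main result and theorem

A *measurement of size $I$* of an arm $a$ is a pair $(Y_a,Y'_a)$ of empirical means, each computed from $I$ fresh samples. Measurements of $a$ and $c$ give the estimate
$$\hat D=\langle Y_a-Y_c,\,Y'_a-Y'_c\rangle\qquad\text{of}\qquad D=\|\mu_a-\mu_c\|^2 .$$

The first routine looks for distinct groups among $M$ arms, at the squared distance scale $1/u$.

**Algorithm 1: Scan$(u,M)$**, for $u\kappa\ge1$ and $M\in[n]$.

1. Set $R=\emptyset$ and $I_s=2^s\lceil C_0u\kappa\rceil$. Let $s_*$ be the smallest $s\ge0$ such that $I_s\ge C_0uQ/K$.
2. Draw $M$ arms uniformly without replacement and treat them in turn. For $s=0,\dots,s_*$, measure the current arm with size $I_s$. Discard it as soon as $\hat D\le1/(2u)$ against the stored measurement of some arm of $R$. If it is never discarded, add it to $R$ and store its last measurement.
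3. Stop early if $|R|=K$, or if the next measurement would bring the number of samples above the cap $200C_0u(M\sqrt d+Q)$.
4. Return $R$ and the values $\hat D$ between stored measurements.

The main algorithm has two tuning functions. A *tuning* is a pair $(W,g)$, where $W(b,h)\ge0$ is nonincreasing in $h$, the function $g$ is nondecreasing, and
$$\sqrt d\int_0^\infty W(b,h)\,dh\le b,\qquad g(h)\ge hQ,\qquad \sum_{j\in\mathbb Z}e^{-\psi^{-1}(g(2^j)/2^j)}\le2.\tag{3}$$
The *default tuning* is $W=0$ and $g=g_0$, with
$$g_0(h)=3\big[n+hQ+h\psi(\ell(h))\big].$$
For $g_0$, the last sum in (3) is less than $1$. Indeed, by (1) and $n\sqrt d\ge\psi(1)$, the terms with $2^j\sqrt d\le1$ add up to at most $\sum_{k\ge0}e^{-3\cdot2^k}<0.1$. The others add up to at most $\sum_{k\ge0}\log^{-3}(16+2^k)<0.4$.

**Algorithm 2: Multiscale ACB.** For $b=n,2n,4n,\dots$, run the following round with fresh samples. To *abort* means to go to the next round.

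1. *Gap estimation.* For $i=0,\dots,\Gamma-1$, run Scan$(u_i,M_i)$ with $u_i=2^ib/(n\kappa)$, $M_0=n$ and
$$M_i=n\wedge\Big\lceil\frac b{\Gamma u_i\sqrt d}+6W(b,u_i/2)\Big\rceil\qquad(i\ge1).$$
Abort if no value $\hat D$ is returned. Otherwise let $\hat D_{\min}$ be the smallest one, and let $v$ be the largest $2^j$, $j\in\mathbb Z$, with $2^j\le1/(2\hat D_{\min})$. Abort if $b<g(v)$.
2. *Representative identification.* Set $u=u_0\vee8v$. Let $R$ be the set returned by Scan$\big(u,\,n\wedge\lceil b/(u\sqrt d)\rceil\big)$. Abort if $|R|<K$.
3. *Certification.* Measure each arm of $R$ with size $\lceil C_0b/K\rceil$. Abort unless $\hat D\ge1/(16v)$ for all pairs. Measure again the pair with the smallest $\hat D$, with size $C_0b$. Abort unless the new estimate lies in $[1/(16v),2/v]$.
4. *Classification.* Take new reference measurements of size $\lceil C_0b/K\rceil$ of the arms of $R$. Measure every arm with size $\lceil C_0b/n\rceil$ and assign it to the reference that minimizes $\hat D$. Return this partition.

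> **Theorem 3.** With the default tuning, Algorithm 2 is $\delta$-PAC. On every environment,
> $$\mathbb E[T]\lesssim U(m,h)+\Gamma\,h\sqrt d\,\frac nm+h\,\psi(\ell(h)).$$
> Moreover, with probability at least $1-\delta$,
> $$T\lesssim n+h\Big[Q+\sqrt d\,w\Big(m,\log\frac K\delta\Big)+\Gamma\sqrt d\,w\Big(m,\log\frac1\delta\Big)+\psi(\ell(h))\Big].$$

Each measurement is compared with at most $K$ others, so the algorithm uses $O(KdT)$ arithmetic operations.

#### 4.1.2 Proof of Theorem 3

The three lemmas below hold for every tuning.

**First step: one scan.** A scan is *valid* if every returned value satisfies $D/2\le\hat D\le2D$. Returned values are positive, so the arms returned by a valid scan belong to distinct groups.

**Lemma 1.** A scan is valid with probability at least $1-e^{-5L}$. Assume in addition that $u\ge h$ and that, for some $y>0$,
$$M\ge2ny/m\qquad\text{or}\qquad\big(M=n\text{ and }u\kappa\ge h\psi(y/m)\big).$$
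Then, for any $k$ fixed groups, with probability at least $1-2e^{-5L}-ke^{-y}$ the scan is valid and $R$ meets these $k$ groups.

**Second step: the gap and the representatives.** To estimate $h$, it is enough to meet the two closest groups. This is why $\Gamma$ will not be multiplied by $\log K$.

**Lemma 2.** Round $b$ always uses $\lesssim b$ samples. Let $y_1,y_2\in[1,2L]$ and $b\ge g(h)$.

1. Assume that $b\ge3h[Q+\sqrt d\,w(m,y_1)]$ and
$$\frac b{2\Gamma h\sqrt d}+6W(b,h)\ge2w(m,y_1).$$
Then, with probability at least $1-2e^{-y_1}-(\Gamma+2)e^{-5L}$, Step 1 does not abort and $h/8<v\le h$.
2. Assume that $b\ge16h[Q+\sqrt d\,w(m,y_2)]$. Given such a $v$, Step 2 returns one arm of each group with probability at least $1-Ke^{-y_2}-2e^{-5L}$.

**Third step: certification and classification.** The last test of Step 3 checks that two centers are really at squared distance of order $1/v$. Only $O(K^2)$ scales have this property. The union bound over infinitely many scales is therefore carried by a single pair of arms.

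**Lemma 3.** The probability that the algorithm ever returns a wrong partition is at most $2e^{-5L}$, whatever rule produces $v$ and $R$, provided that $v$ is a power of two with $b\ge g(v)$. If moreover $h/8<v\le h$ and $R$ contains one arm of each group, Step 3 aborts with probability at most $e^{-5L}$.

**Conclusion.** We have $(\Gamma+5)e^{-5L}\le\delta/2$. A round that satisfies all the conditions of Lemma 2 therefore aborts with probability at most
$$\delta/2+2e^{-y_1}+Ke^{-y_2}.\tag{4}$$
With the default tuning, these conditions hold as soon as
$$b\ge b_*:=g_0(h)+16h\big[Q+\sqrt d\,w(m,y_2)+\Gamma\sqrt d\,w(m,y_1)\big].$$

Take $y_1=3$ and $y_2=\log(12K)$. Then (4) is less than $1/3$, while $b$ doubles at each round. Hence $\mathbb E[T]\lesssim b_*\sum_{k\ge0}(2/3)^k\lesssim b_*$. This gives the first bound and almost sure termination. Lemma 3 gives correctness.

Take now $y_1=\log(8/\delta)$ and $y_2=\log(4K/\delta)$. Then (4) is at most $\delta$, which gives the second bound. ■

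#### 4.1.3 Comments on Theorem 3

**Comparison with ACB\*.** Put $r=n/(mK)$ and $s=n/(KL)$. Then
$$\Gamma\lesssim\log(2+s),\qquad \sqrt d\,w(m,L)\le Q\min\{r/\sqrt s,\sqrt r\}.$$
If $r<s^{1/4}$, the terms containing $\Gamma$ are absorbed by $hQ$. Otherwise $\Gamma\lesssim\log(2+r)$, which is at most the factor (2) and does not depend on $h$. As $h\to\infty$, the guarantee of ACB\* grows at least like $h\log h$, whereas ours grows like $h\log\log h$.

**Balanced groups.** If $r\le2$, the same inequalities reduce both bounds to $n+hQ+h\psi(\ell(h))$. This is the lower bound of Theorem 2, plus a term that involves neither $n$ nor $K$.

**Comparison with ACB.** If $m$ and $h$ are given, one can run Steps 2 and 4 once, with $v=h$ and $b\asymp n+h[Q+\sqrt d\,w(m,\log(K/\delta))]$. The budget is then always $\lesssim b$. Apart from the rounding term $n$, this is never of larger order than in Theorem 1.

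### 4.2 Which budgets are attainable?

#### 4.2.1 Main result and theorem

A *profile* is a function $B:[\bar m]\times(0,\infty)\to(0,\infty]$ that is nonincreasing in $m$ and nondecreasing in $h$. Its width is
$$W_B(b,h)=\max\{n/m:\ B(m,h)\le b\},\qquad\max\emptyset=0 .$$
This is roughly the number of arms that must be inspected at scale $h$ within the first $b$ samples.

**Definition 3 (Admissible profile).** A profile $B$ is admissible if:

- **(A1)** $B(m,h)\ge T^*(m,h)$ for all $m,h$;
- **(A2)** $\displaystyle\sqrt d\int_0^\infty W_B(b,h)\,dh\le b$ for all $b>0$;
- **(A3)** $\displaystyle\sum_{j\in\mathbb Z}\exp\big(-\psi^{-1}(B(\bar m,2^j)/2^j)\big)\le1$.

Each condition is preserved when $B$ is multiplied by a constant larger than $1$.

> **Theorem 4.** There is a numerical constant $C$ with the following properties.
> 1. If $\pi$ is $\delta$-PAC, then $CB_\pi$ is admissible.
> 2. If $B$ is admissible, then some $\delta$-PAC algorithm $\pi$ satisfies $B_\pi\le CB$. If moreover $B\ge U$, one can take Algorithm 2 with a suitable tuning.

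Taking $b=B(m,h)$ in (A2) gives $B(m,h)\ge h\sqrt d\,n/m$. Together with Theorem 2, this shows that every admissible profile satisfies
$$B(m,h)\gtrsim U_0(m,h):=n+h\big[Q+\sqrt d\,n/m\big].\tag{5}$$
For bounded $K$ we have $U\asymp U_0$. In that case (A1) can be replaced by $B\ge n+hQ$, and Algorithm 2 attains every attainable profile.

> **Corollary 1 (Price of adaptation).**
> 1. For each fixed $h$, some $\delta$-PAC algorithm has $B_\pi(m,h)\lesssim U(m,h)$ for all $m$. For each fixed $m$, some $\delta$-PAC algorithm has $B_\pi(m,h)\lesssim U(m,h)+h\psi(\ell(h))$ for all $h$.
> 2. For every $\delta$-PAC $\pi$ and every $h_0\ge1/\sqrt d$, there are $m\in[\bar m]$ and $h\in[h_0,nh_0]$ such that $B_\pi(m,h)\gtrsim\Gamma\,U_0(m,h)$.
> 3. For every $\delta$-PAC $\pi$, any set of $N\ge2$ powers of two contains an $h$ such that $B_\pi(\bar m,h)\gtrsim h\,\psi(\log N)$.

*Proof.* 1. For fixed $h_0$, take $B(m,h)=U(m,h_0)$ if $h\le h_0$, and $B=\infty$ otherwise. Then $W_B(b,h)\le b\,\mathbb 1_{\{h\le h_0\}}/(h_0\sqrt d)$, which gives (A2). The sum in (A3) is at most $\sum_{k\ge0}e^{-2^kL}\le1$.

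For fixed $m_0$, take $B(m,h)=U(m_0,h)+g_0(h)$ if $m\ge m_0$, and $B=\infty$ otherwise. Then $W_B(b,h)\le(n/m_0)\mathbb 1_{\{hn\sqrt d\le bm_0\}}$, which gives (A2), and (A3) follows from $B\ge g_0$.

In both cases $B\ge U$. Under this condition, the proof of Theorem 4(2) below uses only (A2) and (A3).

2. If $\Lambda<2$, use (5). Otherwise, let $\rho$ be the largest ratio $B_\pi(m,mh_0)/U_0(m,mh_0)$ over the integers $1\le m\le\Lambda$. For these integers, $U_0(m,mh_0)\le3nh_0\sqrt d$. If $\rho<\infty$, apply (A2) to $CB_\pi$ with $b=3C\rho nh_0\sqrt d$. The width is at least $n/m$ on $((m-1)h_0,mh_0]$, so
$$3C\rho\ge\sum_{m\le\Lambda}\frac1m\ge\log\Lambda\gtrsim\Gamma .$$

3. One of the $N$ corresponding terms of (A3), applied to $CB_\pi$, is at most $1/N$. ■

**Remark.** Items 2 and 3 match the two adaptation terms of Theorem 3. For item 3, take the first $N$ powers of two above $1/\sqrt d$, where $\ell(h)\lesssim\log N$.

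For $K=2$, $d=n$ and $\delta=1/20$, we have $\Gamma\asymp\log n$, while the budget of Theorem 1 is $\lesssim\sqrt{\log n}\,U_0$. Hence even the original ACB budget cannot be attained without prior information.

#### 4.2.2 Proof of Theorem 4

**First step: admissible profiles are attainable.** Assume first that $B\ge U$. Take $W=W_B$ and $g=g_0\wedge B(\bar m,\cdot)$. This is a tuning by (A2) and (A3). Since $W\ge0$ and $g\le g_0$, the proof of Theorem 3 still applies, and the algorithm is $\delta$-PAC.

Consider an environment with parameters $(m,h)$ and a round $b\ge16B(m,h)$. Then $W(b,h)\ge n/m$, so the conditions of Lemma 2 hold with $y_1=3$ and $y_2=\log(12K)$. As before, $\mathbb E[T]\lesssim B(m,h)$. The monotonicity of $B$ gives $B_\pi\lesssim B$.

For a general admissible $B$, Theorem 2 allows us to assume $B\ge n+hQ$, after multiplication by a constant. We keep the same tuning and add a second attempt to Step 2. Note that $T^*(m,8h)\le8T^*(m,h)$: the sum of eight samples divided by $\sqrt8$ has the same sub-Gaussian constant, and its mean is multiplied by $\sqrt8$.

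If the scan of Step 2 returns fewer than $K$ arms, let $m'$ be the smallest integer with $B(m',v)\le b$, and abort if there is none. By (A1), some algorithm is $\delta$-PAC on $\mathcal E(m',8v)$ with expected budget at most $16b$ on this class. Run it for at most $400b$ samples. If it returns $K$ groups, let $R$ contain one arm of each. Otherwise abort.

A round still costs $\lesssim b$. The modified algorithm is still $\delta$-PAC, by Lemma 3 and (4). Let $b\ge16B(m,h)$. Since $B\ge hQ$ and $B\ge h\sqrt d\,n/m$, Lemma 2(1) applies with $y_1=3$. When $h/8<v\le h$, we have $m'\le m$ and the environment belongs to $\mathcal E(m',8v)$. The round therefore aborts with probability at most
$$\delta/2+2e^{-3}+\delta+1/25<1/3 .$$
We conclude as before that $B_\pi\lesssim B$.

**Second step: an environment with a missing group.** From now on, $\pi$ is $\delta$-PAC and $B=B_\pi$. Condition (A1) holds by definition.

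A *null environment* is a Gaussian environment with only $K-1$ groups, with centers $k\varrho e_1$ for $k=0,\dots,K-2$, where $\varrho>0$. We require the group $G_0$ with center $0$ to have at least three arms. We write $\mathbb P_0$ for the law of the run of $\pi$ on it, and $N_a(t)$ for the number of samples of arm $a$ up to time $t\wedge T$.

**Lemma 4.** $\mathbb P_0(T<\infty)\le2\delta\le1/6$.

To *plant* $(S,\mu)$ means to move the means of the arms of a set $S\subset G_0$ to $\mu$. Suppose that $\mu\sim\mathcal N(0,\frac{300}{dh}I_d)$ and that all the resulting groups have at least $m$ arms. Chernoff's bound gives $\mathbb P(\chi^2_d\le d/300)\le(e/300)^{d/2}<0.1$. For $\varrho$ large enough, we thus have $h^{-1/2}\le\|\mu\|\le\varrho/2$ with probability at least $0.85$. On this event the planted environment is in $\mathcal E(m,h)$. By Markov's inequality, the mixture law satisfies
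$$\mathbb P\big(T\le10B(m,h)\big)\ge0.85\times0.9\ge3/4.\tag{6}$$
We only use finitely many values of $h$ at a time, so one $\varrho$ suits them all.

The next lemma is the core of the lower bound. To detect a planted group of size $m$, the learner must in effect sample about $n/m$ arms about $h\sqrt d$ times each. Arms sampled less often count only quadratically.

**Lemma 5.** There is a numerical constant $c_0\in(0,1/4]$ with the following property. Assume $|G_0|\ge n/2$. Let $m,q\ge1$ and $\bar t\ge0$ be integers such that
$$m\le c_0(\sqrt n\wedge d),\qquad \bar t\le10^7(n/m)\,q\log n .$$
Fix $m$ disjoint blocks of size $\lfloor n/(2m)\rfloor$ in $G_0$. Let $S$ contain one uniform arm from each block, chosen independently. Let $\mu\sim\mathcal N(0,\tau I_d)$ be independent of $S$, with $\tau=1/(200q\sqrt d)$. Let $\mathbb P_1$ be the mixture law obtained by planting $(S,\mu)$. If $\mathbb P_1(T\le\bar t)\ge3/4$, then
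$$\sum_{a=1}^n\mathbb E_0\Big[1\wedge\frac{N_a(\bar t)^2}{q^2}\Big]\ge\frac n{128m}.$$

**Third step: proof of (A2).** Fix $b$. By Theorem 2, we may assume $b\ge c_*n$, since otherwise $W_B(b,\cdot)=0$. Let $h_m=\sup\{h:B(m,h)\le b\}$, with $\sup\emptyset=0$. Theorem 2 also gives $h_m\le b/(c_*Q)$.

Let $m_0=c_0\Lambda$, and let $\mathcal M$ be the set of powers of two in $[1,m_0]$. In the definition of $W_B$, we bound $n/m$ by $2n/m_0$ when $m>m_0/2$. Otherwise we round $m$ up to an element of $\mathcal M$. This gives
$$\sqrt d\int_0^\infty W_B(b,h)\,dh\le\frac{2b}{c_0c_*}+2\sum_{m\in\mathcal M}\frac nm\,h_m\sqrt d.\tag{7}$$

Let $\gamma=10^{-5}$. The terms with $\gamma h_m\sqrt d<1$ add up to at most $2n/\gamma\lesssim b$. The terms smaller than $b/\log n$ add up to $\lesssim b$. Let $\mathcal M'$ index the remaining terms, and assume that it is nonempty.

Take a null environment whose $K-2$ groups other than $G_0$ have size $\lfloor m_0\rfloor$. Since $K\Lambda\le n$, we have $|G_0|\ge n/2$. Let $\bar t=\lfloor10b\rfloor$. For $m\in\mathcal M'$, let $q_m\ge1$ be the largest power of two not exceeding $\gamma h_m\sqrt d$.

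The triple $(m,q_m,\bar t)$ satisfies the size conditions of Lemma 5. The prior variance is $\tau=300/(dh')$, where $h'=60000\,q_m/\sqrt d<h_m$. Thus $B(m,h')\le b$, and (6) gives $\mathbb P_1(T\le\bar t)\ge3/4$.

For each value $q$ taken by $q_m$, apply Lemma 5 to the smallest $m$ with $q_m=q$:
$$\sum_{m\in\mathcal M':\,q_m=q}\frac nm\le256\sum_a\mathbb E_0\Big[1\wedge\frac{N_a(\bar t)^2}{q^2}\Big].$$
For any $N\ge0$, the sum of $q\,(1\wedge N^2/q^2)$ over all powers of two $q$ is at most $4N$. The law $\mathbb P_0$ is the same for all $m$, so
$$\sum_{m\in\mathcal M'}\frac nm\,q_m\le1024\sum_a\mathbb E_0[N_a(\bar t)]\le10240\,b .$$
Hence (7) is at most $Cb$. Since $W_{CB}(b,h)=W_B(b/C,h)$, the profile $CB$ satisfies (A2).

**Fourth step: proof of (A3).** Write $B_j=B(\bar m,2^j)$, and restrict $j$ to a finite set on which $B_j<\infty$. Take a null environment whose groups other than $G_0$ have size $\bar m$. Fix $S\subset G_0$ with $|S|=\bar m$. Let $\mathbb P^{(j)}$ be obtained by planting $(S,\mu)$ with prior variance $\tau_j=300/(d2^j)$.

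The first $t$ steps can be simulated from $t$ samples of $\mathcal N(\mu,I_d)$. The Kullback–Leibler divergence of $\mathbb P^{(j)}$ with respect to $\mathbb P_0$ on these steps is therefore at most
$$\frac d2\big(\tau_jt-\log(1+\tau_jt)\big)\le\frac{d\tau_jt}2\wedge\frac{d\tau_j^2t^2}4\le\psi^{-1}(d\tau_jt).\tag{8}$$
By Pinsker's inequality and Lemma 4, $\mathbb P^{(j)}(T\le\gamma2^j\sqrt d)\le1/6+0.01$. Together with (6), this shows that
$$E_j=\{\gamma2^j\sqrt d<T\le10B_j\}$$
has probability at least $1/2$ under $\mathbb P^{(j)}$.

Put $x_j=\psi^{-1}(3000B_j/2^j)$. By (8) and data processing, $\frac12\log(1/\mathbb P_0(E_j))\le x_j+\log2$. That is, $\mathbb P_0(E_j)\ge e^{-2x_j}/4$.

When some $E_j$ occurs, a geometric sum gives
$$\sum_j\mathbb 1_{E_j}\frac{2^j\sqrt d}{B_j}\le\frac{10}T\sum_{j:\,\gamma2^j\sqrt d<T}2^j\sqrt d\le\frac{20}\gamma .$$
Also $B_j/(2^j\sqrt d)\le x_j+\sqrt{x_j}\le2e^{x_j}$. Taking expectations under $\mathbb P_0$, we get $\sum_je^{-3x_j}\le160/\gamma$.

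Theorem 2 gives $x_j\ge\psi^{-1}(c_*\psi(1))\ge c_*^2$. Hence $\sum_je^{-kx_j}\le1$ for a large enough numerical constant $k$, which does not depend on the finite set of indices. By (1), the profile $3000kB$ satisfies (A3). ■

### 4.3 Proofs of Lemmas 1 to 5

#### Proof of Lemma 1

Draw in advance a measurement of size $I_s$ for each arm $a$ and each $s\le s_*$. Let $\xi_{a,s}=\langle Y_a-\mu_a,Y_a'-\mu_a\rangle$ for this measurement. Note that $2^{s_*}\le n$.

Let $\Omega$ be the following event. For all $a\ne c$ and $s\le s_*$, the comparison of measurement $s$ of $a$ with measurement $s_*$ of $c$ satisfies
$$|\hat D-D-\xi_{a,s}|\le\frac D8+\frac1{100u},\qquad|\xi_{c,s_*}|\le\frac1{100u}.$$
By Lemma 6(3) of the Appendix, $\mathbb P(\Omega^c)\le10n^3e^{-10L}\le e^{-5L}$. On $\Omega$, a returned value satisfies $\hat D>1/(2u)$, and hence $|\hat D-D|\le D/8+\hat D/25$. So the scan is valid.

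Assume now that $u\ge h$. On $\Omega$:

- an arm whose group is already represented in $R$ survives test $s$ only if $\xi_{a,s}>1/(4u)$;
- any other arm is discarded at test $s$ only if $\xi_{a,s}<-1/(4h)\le-1/(4u)$.

Lemma 6(1) and (1) give, for $h'\in\{h,u\}$,
$$\mathbb P\big(|\xi_{a,s}|>1/(4h')\big)\le2\exp\big(-10\cdot2^s\,\psi^{-1}(u\kappa/h')\big).\tag{9}$$

*The cap is not reached.* Consider the scan without its cap, and set
$$V_a=\sum_{s\le s_*}2^s\,\mathbb 1_{\{|\xi_{a,s}|>1/(4u)\}} .$$
An arm whose last test is $s$ uses at most $4I_s$ samples. On $\Omega$, a discarded arm therefore uses at most $4I_0(1+2V_a)$ samples. Each accepted arm uses at most $4I_0+8C_0uQ/K$, and there are at most $K$ of them.

Let $\beta=\psi^{-1}(\kappa)$. The definition of $\kappa$ gives $\beta\ge1\vee(L/n)$. By (9),
$$\mathbb Ee^{\beta V_a}\le\prod_s\big(1+2e^{-9\cdot2^s\beta}\big)\le e^\beta .$$
The $V_a$ are independent of each other and of the drawn arms. With probability at least $1-e^{-5L}$, their sum over the drawn arms is thus at most $M+5L/\beta$.

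We have $I_0\le2C_0u\kappa$, $\kappa M\le M\sqrt d+Q$ and $\kappa L/\beta\le\kappa(L\wedge n)\le2Q$. The total cost is then at most
$$4I_0(3M+10L/\beta)+8C_0uQ\le8C_0u\,(3M\sqrt d+24Q),$$
which is below the cap.

*The groups are found.* Call $a$ *good* if $|\xi_{a,s}|\le1/(4h)$ for all $s\le s_*$. On the two events above, $R$ meets every group from which a good arm is drawn.

Let $z=\psi^{-1}(u\kappa/h)\ge1$. By (9), each arm fails to be good with probability at most $e^{-z}\le1/2$, independently of the others.

If $M=n$ and $z\ge y/m$, a given group has no good arm with probability at most $e^{-mz}\le e^{-y}$. If $M\ge2ny/m$, let $F$ be the number of good arms of the group. None of them is drawn with probability at most
$$\mathbb E(1-M/n)^F\le\big(1-M/(2n)\big)^m\le e^{-y}.$$
A union bound concludes the proof. ■

#### Proof of Lemma 2

*Cost.* Since $n\kappa=(1+\Lambda)Q$, we have $b/Q\le u_{\Gamma-1}\le2b/Q$. Hence $\sum_iu_i\sqrt d\le\sum_iu_iQ\le4b$. Moreover $u_0n\sqrt d\le b$, and by (3),
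$$\sqrt d\sum_iu_iW(b,u_i/2)\le4\sqrt d\sum_i\int_{u_i/4}^{u_i/2}W(b,x)\,dx\le4b .$$
So the caps of Step 1 add up to $\lesssim b$. In Step 2 we have $uQ\le8b$, because $b\ge g(v)\ge vQ$, so its cap is also $\lesssim b$. Steps 3 and 4 cost $\lesssim b$, because $b\ge n$.

*A sufficient condition for Lemma 1.* Let $y\in[1,2L]$ and $b\ge3h[Q+\sqrt d\,w(m,y)]$. We claim that the hypotheses of Lemma 1 hold whenever
$$u\ge h\vee u_0\qquad\text{and}\qquad M\ge n\wedge2w(m,y).\tag{10}$$
If $y\le m$, then either $M\ge2ny/m$, or $M=n$ and $u\kappa/h\ge\kappa\ge\psi(1)$. If $y>m$, then $M=n$ and
$$u\kappa/h\ge b/(nh)\ge3L+3\sqrt{dy/m}\ge\psi(y/m).$$
This proves the claim.

*First item.* Since $b\ge hQ$, there is a smallest $i$ such that $u_i\ge h$. Either $i=0$ and $M_i=n$, or $u_i<2h$ and $M_i\ge n\wedge2w(m,y_1)$. In both cases (10) holds.

With the stated probability, all the scans are valid and scan $i$ meets the two closest groups. Then $1/(2h)\le\hat D_{\min}\le2/h$. Hence $h/8<v\le h$ and $g(v)\le g(h)\le b$.

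*Second item.* We have $u\ge h\vee u_0$. If $u=u_0$, the scan uses all $n$ arms. Otherwise $u\le8h$, and $b/(u\sqrt d)\ge2w(m,y_2)$. So (10) holds, and we apply Lemma 1 to the $K$ groups. ■

#### Proof of Lemma 3

Call a comparison of Step 3 *accurate* if $|\hat D-D|\le D/8+1/(32v)$. By Lemma 6(2), conditionally on the past, a comparison of size $I$ is inaccurate with probability at most
$$10\exp\big(-\psi^{-1}(I/(1024v))\big).\tag{11}$$
For an accurate comparison, $\hat D\ge1/(16v)$ implies $D\ge1/(36v)$, and $\hat D\le2/v$ implies $D\le3/v$.

*False certification.* A certification is *false* if Step 3 is passed although two arms of $R$ have $D<1/(36v)$. Call $v=2^j$ *relevant* if two centers have a squared distance in $[1/(36v),3/v]$. Each pair of centers gives at most seven relevant values, so there are at most $4K^2$ of them.

Fix $v=2^j$ and put $x_j=\psi^{-1}(g(v)/v)\ge L$. Number the rounds with $b\ge g(v)$ by $k=0,1,\dots$. The $k$-th one has $b\ge2^kg(v)\ge2^kvQ$. We bound the probability of a false certification in this round with this $v$, using (11) and (1).

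- If $v$ is relevant, one of the first $\binom K2$ comparisons must be inaccurate. This has probability at most $5K^2e^{-90\cdot2^kL}$.
- If $v$ is not relevant, the last comparison must be inaccurate. This has probability at most $10e^{-90\cdot2^kx_j}$.

Summing over $j$ and $k$ and using (3), a false certification occurs with probability at most
$$40K^4e^{-90L}+20e^{-89L}\sum_je^{-x_j}\le e^{-5L}.$$

*Classification.* Step 4 is run at most once. If the certification is not false, $R$ represents all the groups, and all squared distances between centers are at least $1/(36v)$. Since $b\ge vQ$, Lemma 6(3) applies with $u=v$. Its conclusion holds for all $nK$ comparisons with probability at least $1-e^{-5L}$.

For a given arm, the term $\xi_a$ is common to its $K$ comparisons. The estimate for a wrong reference therefore exceeds the estimate for the right one by at least
$$\frac78\cdot\frac1{36v}-\frac2{100v}>0 .$$
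Hence $\hat G=G^*$.

*Acceptance of a correct set.* By (11), all comparisons of Step 3 are accurate with probability at least $1-10K^2e^{-90L}\ge1-e^{-5L}$. Assume that they are.

Every pair has $D\ge1/h>1/(8v)$, so every estimate exceeds $1/(16v)$. The closest pair has $D=1/h\le1/v$, so the smallest estimate is at most $37/(32v)$. The selected pair then has $D\le1.4/v$, and its new estimate is at most $2/v$. ■

#### Proof of Lemma 4

This is a standard continuity argument; compare [JHR16, Claim 1]. Move the mean of one arm $a\in G_0$ to $\epsilon e_1$. For small $\epsilon>0$, this gives an environment with $K$ groups and a partition $G^a$. As $\epsilon\to0$, the law of the first $t$ steps converges in total variation to its law under $\mathbb P_0$. Hence $\mathbb P_0(T\le t,\hat G\ne G^a)\le\delta$.

Since $|G_0|\ge3$, two different arms give different partitions $G^a$. Adding the two inequalities gives $\mathbb P_0(T\le t)\le2\delta$ for every $t$. ■

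#### Proof of Lemma 5

Let $p=1/\lfloor n/(2m)\rfloor$, so that $p\le4m/n$ and $pm\le4c_0^2$. Let $X_{a,1},X_{a,2},\dots$ be the successive samples of arm $a$, drawn in advance. Put
$$\phi_a=1\wedge\frac{N_a(\bar t)^2}{q^2},\qquad\lambda_{a,\mu}(s)=\exp\Big(\sum_{i\le s}\langle\mu,X_{a,i}\rangle-\frac s2\|\mu\|^2\Big),$$
$$\zeta_S=T\wedge\bar t\wedge\min\Big\{t:\sum_{a\in S}N_a(t)^2\ge q^2\Big\},\qquad\mathcal L_{S,\mu}(t)=\prod_{a\in S}\lambda_{a,\mu}\big(N_a(t\wedge\zeta_S)\big).$$
The variable $\mathcal L_{S,\mu}(t)$ is the likelihood ratio of the planted environment with respect to $\mathbb P_0$, at time $t\wedge\zeta_S$. At time $\zeta_S$, we have $N_a\le q$ for all $a\in S$, and $\sum_{a\in S}N_a^2\le(q+1)^2$.

For $a\in S$, define $\mathcal L^a_{S,\mu}(t)$ by replacing the factor of arm $a$ with $\lambda_{a,\mu}(q)$. This is the likelihood ratio in the larger filtration where $X_{a,1},\dots,X_{a,q}$ are included at time $0$. The algorithm itself is unchanged. We write $\mathbf E$ for integration over $(S,\mu)$, or over independent copies of it.

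**First step: products of likelihood ratios.** Fix at most eight pairs $(S_i,\mu_i)$. Let $\mathcal L_i$ stand either for $\mathcal L_{S_i,\mu_i}(t)$ for all $i$, or for $\mathcal L^a_{S_i,\mu_i}(t)$ for all $i$. Let $k$ be the number of blocks in which at least two of the sets $S_i$ coincide, and let $Z=q\sum_{i<j}|\langle\mu_i,\mu_j\rangle|$. We claim that
$$\mathbb E_0\prod_i\mathcal L_i\le e^{3\sqrt kZ}.\tag{12}$$

Indeed, each sample $X$ enters the ratios indexed by some set $\mathcal I$, which is determined before $X$ is revealed. With $\mu_{\mathcal I}=\sum_{i\in\mathcal I}\mu_i$, its contribution to the product is
$$\exp\big(\langle\mu_{\mathcal I},X\rangle-\|\mu_{\mathcal I}\|^2/2\big)\cdot\exp\Big(\sum_{i<j\text{ in }\mathcal I}\langle\mu_i,\mu_j\rangle\Big).$$
The first factors multiply to a martingale of mean $1$. Two ratios share no sample if $k=0$. Otherwise, by Cauchy–Schwarz, they share at most $q+\sqrt k(q+1)\le3\sqrt k\,q$ samples. This proves (12).

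Now let the $\mu_i$ be independent with law $\mathcal N(0,\tau I_d)$. For $|\theta|\tau<1$, we have $\mathbf Ee^{\theta\langle\mu_1,\mu_2\rangle}=(1-\theta^2\tau^2)^{-d/2}$. There are at most $28$ pairs, and $k\le m\le d$. By convexity, conditionally on the sets $S_i$,
$$\mathbf Ee^{4\sqrt kZ}\le\mathbf Ee^{112\sqrt k\,q|\langle\mu_1,\mu_2\rangle|}\le2(1-0.32k/d)^{-d/2}\le2e^k.\tag{13}$$

**Second step: the truncation must occur.** Let $\bar{\mathcal L}=\mathbf E\mathcal L_{S,\mu}(\bar t)$. For two independent copies, $k$ is binomial with parameters $(m,p)$. By (12) and (13), for $c_0$ small enough,
$$\mathbb E_0\bar{\mathcal L}^2\le1+2\mathbf E[e^k\mathbb 1_{\{k\ge1\}}]\le1+4(e^{2pm}-1)\le3/2 .$$
Cauchy–Schwarz and Lemma 4 give
$$\mathbb P_1(T\le\zeta_S)\le\mathbb E_0[\mathbb 1_{\{T<\infty\}}\bar{\mathcal L}]\le1/2 .$$
Hence $\mathbb P_1(\zeta_S<T\le\bar t)\ge1/4$. On this event, $\sum_{a\in S}N_a(\zeta_S)^2/q^2\ge1$.

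For an arm $a$ in a block, set $\bar{\mathcal L}^a_t=\mathbf E[\mathcal L^a_{S,\mu}(t)\mid a\in S]$. This is a $\mathbb P_0$-martingale in the larger filtration. We change measure and use $N_a(\zeta_S)^2/q^2\le\phi_a$ for $a\in S$:
$$\frac14\le p\sum_a\mathbb E_0\big[\phi_a\bar{\mathcal L}^a_{\bar t}\big]\le p\sum_a\Big(\mathbb E_0[\phi_a\bar{\mathcal L}^a_0]+\mathbb E_0\phi_a+\mathbb E_0(\bar{\mathcal L}^a_{\bar t}-\bar{\mathcal L}^a_0)^8\Big).\tag{14}$$
The sums run over the $m/p$ arms of the blocks. The second inequality uses $\phi x\le\phi+x^8$ for $\phi\in[0,1]$.

**Third step: the evidence from arm $a$ itself.** We show that
$$\mathbb E_0[\phi_a\bar{\mathcal L}^a_0]\le3\,\mathbb E_0\phi_a.\tag{15}$$
Condition on the randomization of the algorithm and on the sample sequences of the other arms. Then $N=N_a(\bar t)\wedge q$ is a bounded stopping time for the walk $\Sigma_s=\sum_{i\le s}X_{a,i}$, and $\phi_a=N^2/q^2$. Moreover $\bar{\mathcal L}^a_0=\lambda(q)$, where
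$$\lambda(s)=\mathbf E\lambda_{a,\mu}(s)=(1+\tau s)^{-d/2}\exp\Big(\frac{\tau\|\Sigma_s\|^2}{2(1+\tau s)}\Big)$$
is a martingale of mean $1$. For $\phi\in[0,1]$ and $x>0$,
$$\phi x\le2\phi+2(\sqrt x-1)^2\le2\phi+2(x-1-\log x).$$
By optional stopping,
$$\mathbb E_0[\phi_a\lambda(q)]=\mathbb E_0[\phi_a\lambda(N)]\le2\mathbb E_0\phi_a+2\mathbb E_0[-\log\lambda(N)].$$
Next,
$$-\log\lambda(N)\le\frac\tau2\big(dN-\|\Sigma_N\|^2\big)+\frac{\tau^2}2N\|\Sigma_N\|^2,$$
and the first term has mean zero.

Let $y_s$ be one coordinate of $\Sigma_s$. The martingale $y_s^4-6sy_s^2+3s^2$ gives $\mathbb E_0y_N^4\le6\mathbb E_0[Ny_N^2]$. Cauchy–Schwarz gives $(\mathbb E_0[Ny_N^2])^2\le\mathbb E_0N^2\,\mathbb E_0y_N^4$. Together they give $\mathbb E_0[Ny_N^2]\le6\mathbb E_0N^2$. Therefore
$$\mathbb E_0[-\log\lambda(N)]\le3\tau^2dq^2\,\mathbb E_0\phi_a\le\tfrac12\mathbb E_0\phi_a,$$
which proves (15).

**Fourth step: the evidence from the other arms.** The increment $\bar{\mathcal L}^a_t-\bar{\mathcal L}^a_{t-1}$ vanishes if $t>T$, if $A_t=a$, or if $A_t$ lies outside the blocks. In the remaining case, conditionally on the past and on $A_t$, the sample $X_t$ is standard Gaussian. We then have $\bar{\mathcal L}^a_t=f(X_t)$ for a smooth function $f$ with mean $\bar{\mathcal L}^a_{t-1}$, and
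$$\nabla f(X_t)=\mathbf E\big[\mathbb 1_{\{A_t\in S,\ t\le\zeta_S\}}\,\mu\,\mathcal L^a_{S,\mu}(t)\ \big|\ a\in S\big].$$
We expand $\|\nabla f\|^8$ with eight independent copies of $(S,\mu)$, each conditioned on $a\in S$. This gives
$$\|\nabla f(X_t)\|^8\le q^{-4}\sum_{c\ne a}\mathbf E\Big[Z^4\prod_{i=1}^8\mathbb 1_{\{c\in S_i\}}\mathcal L^a_{S_i,\mu_i}(t)\Big].$$

An arm $c\ne a$ belongs to all eight sets with probability at most $p^8$. On this event $k\ge2$, and $k-2$ is stochastically dominated by a binomial variable with parameters $(m,28p)$. The conditional expectation of $e^k$ is thus at most $e^{2+56pm}\lesssim1$.

Since $Z^4\le24e^{\sqrt kZ}$, the bounds (12) and (13) and Lemma 7(1) give
$$\mathbb E_0(\bar{\mathcal L}^a_t-\bar{\mathcal L}^a_{t-1})^8\lesssim np^8q^{-4}.$$
By Lemma 7(2) and the assumption on $\bar t$,
$$\mathbb E_0(\bar{\mathcal L}^a_{\bar t}-\bar{\mathcal L}^a_0)^8\lesssim n\Big(\frac{p^2\bar t}q\Big)^4\lesssim n\Big(\frac{m\log n}n\Big)^4 .$$
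The total contribution of these terms to (14) is
$$\lesssim\frac{m^5\log^4n}{n^3}\le c_0^5\,\frac{\log^4n}{\sqrt n}\lesssim c_0^5 .$$
It is at most $1/8$ for $c_0$ small enough. Then (14) and (15) give $4p\sum_a\mathbb E_0\phi_a\ge1/8$. We conclude with $p\le4m/n$. ■

## 5 Conclusion

Active clustering can be done efficiently without knowing the gap or the size of the smallest group. Theorem 4 describes exactly, up to a constant, what this costs in expectation. Condition (A2) governs the search for a small group, and condition (A3) governs the certification of the gap.

Two limitations remain. The lower bounds concern the expected budget, so we do not claim that the high-probability bound of Theorem 3 is optimal for every $\delta$. When $K$ is unbounded, admissible profiles that fall below $U$ are attained by calling a minimax informed procedure, whose computational cost we do not control.

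## A Appendix: concentration inequalities

**Lemma 6.** Let $\sigma=1$. Consider independent measurements of two arms $a$ and $c$, possibly equal, with sizes $I\le J$. Let $\xi_a=\langle Y_a-\mu_a,Y'_a-\mu_a\rangle$, define $\xi_c$ likewise, and let $x>0$.

1. $\mathbb P(|\xi_a|>4\psi(x)/I)\le2e^{-x}$.
2. If $I=J$, then $\mathbb P(|\hat D-D|>D/8+32\psi(x)/I)\le10e^{-x}$.
3. If $I\ge C_0uQ/n$ and $J\ge C_0uQ/K$, then with probability at least $1-10e^{-10L}$,
$$|\hat D-D-\xi_a|\le\frac D8+\frac1{100u}\qquad\text{and}\qquad|\xi_c|\le\frac1{100u}.$$

*Proof.* Let $\varepsilon,\varepsilon'$ be independent centered sub-Gaussian vectors with constant $1$, and let $G\sim\mathcal N(0,I_d)$ be independent of them. For $|\theta|\le1/2$,
$$\mathbb Ee^{\theta\langle\varepsilon,\varepsilon'\rangle}\le\mathbb Ee^{\theta^2\|\varepsilon\|^2/2}=\mathbb Ee^{\theta\langle\varepsilon,G\rangle}\le\mathbb Ee^{\theta^2\|G\|^2/2}\le e^{d\theta^2}.$$
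Chernoff's bound with $\theta=\frac12\wedge\sqrt{x/d}$ gives $\mathbb P(|\langle\varepsilon,\varepsilon'\rangle|>4\psi(x))\le2e^{-x}$. This proves the first item.

Let $\eta_a,\eta_a',\eta_c,\eta_c'$ be the errors of the four empirical means. Then
$$\hat D-D-\xi_a=\langle\mu_a-\mu_c,\eta_a+\eta'_a-\eta_c-\eta'_c\rangle-\langle\eta_a,\eta'_c\rangle-\langle\eta_c,\eta'_a\rangle+\xi_c .$$
With probability at least $1-2e^{-x}$, the linear term is at most $\sqrt{8Dx/I}\le D/8+16x/I$ in absolute value. Hence, with probability at least $1-8e^{-x}$,
$$|\hat D-D-\xi_a|\le\frac D8+\frac{16x}I+\frac{12\psi(x)}{\sqrt{IJ}} .$$
Together with the first item, this gives the second. For the third, take $x=10L$. We have $I\ge C_0uL$ and, by (1), $J\ge\sqrt{IJ}\ge C_0u\psi(L)$. The last two terms add up to at most $280/(C_0u)$, and the first item gives $|\xi_c|\le40/(C_0u)$. ■

**Lemma 7.**

1. (Gaussian Poincaré inequality in $L^8$, [Pis86].) If $X\sim\mathcal N(0,I_d)$ and $f$ is smooth with $f(X)$ integrable, then $\mathbb E|f(X)-\mathbb Ef(X)|^8\lesssim\mathbb E\|\nabla f(X)\|^8$.
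2. (Burkholder's inequality [Bur73], followed by Minkowski's.) Every real martingale $(F_t)$ satisfies $\|F_t-F_0\|_{L^8}^2\lesssim\sum_{s\le t}\|F_s-F_{s-1}\|_{L^8}^2$.
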